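# Corruption-Robust Offline Reinforcement Learning Needs Memory: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the corruption term in offline reinforcement learning (RL) can be improved. From $n$ episodes with cumulative corruption $\zeta$, Ye, Yang, Gu and Zhang (2023) learn one Markov policy whose corruption term at every initial state $x$ is $\zeta\,\mathrm{CC}^\sigma(x)/n$. Their coverage coefficient $\mathrm{CC}^\sigma$ can be much larger than the concentrability $\kappa$, and existing lower bounds force only $\zeta\kappa/n$. We show that this gap is governed by the memory of the output policy. Consider $d$-dimensional linear Markov decision processes (MDPs) with a fixed horizon, $\kappa(x)=\mathcal O(K)$ and $\epsilon=\zeta/n$. Once corruption dominates sampling error, the minimax suboptimality of policies with $m$ bits of memory is
$$\tilde\Theta\Big(\min\Big\{1,\ K\sqrt\epsilon,\ K\epsilon\Big(1+\frac d{m+1}\Big)\Big\}\Big).$$
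So for small $\epsilon$, Markov policies must pay the factor $d$ even under constant concentrability, and $m$ bits reduce this factor by about $m$ and no more. Under general function approximation, no fixed amount of memory improves $\zeta\,\mathrm{CC}^\sigma/n$ by more than a constant in the worst case.

## 1 Introduction

Offline RL learns from logged episodes, and logs can be tampered with. If the total tampering is $\zeta$, one hopes to lose only $\zeta/n$ times a measure of how well the data cover the optimal policy. Ye et al. [1] obtain such a guarantee by combining uncertainty weighting with pessimistic value iteration. Their algorithm outputs a single Markov policy $\hat\pi$ such that, for every initial state $x$,
$$\mathrm{SubOpt}(\hat\pi,x)=\tilde{\mathcal O}\Big(H\sqrt{\frac{\mathrm{CC}^\sigma(x)\ln N}{n}}+\frac{\zeta\,\mathrm{CC}^\sigma(x)}n\Big).\tag{1}$$
Here $H$ is the horizon and $N$ is a covering number. The coefficient $\mathrm{CC}^\sigma(x)$ averages, along the optimal trajectory, the worst-case uncertainty at each visited state-action pair.

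This bound looks wasteful. It charges the whole budget at every pair, although the adversary can spend the budget only once. Moving the worst case outside the average gives a concentrability coefficient $\kappa(x)$, which can be $d$ times smaller in a linear MDP. The known lower bounds [1, 2, 3] do not decide between the two. Their optimal policies concentrate on a rarely sampled pair, so both coefficients are large.

In this paper, we show that (1) is the price of serving every initial state with a policy that forgets where it started. Different initial states call for caution in different places, and the policy must carry this information along the trajectory. Our contributions are as follows.

- **Lower bounds.** In linear MDPs with $\kappa(x)=\mathcal O(1)$ and small $\zeta/n$, every learner that outputs an $m$-bit policy can be forced to lose $\Omega(\zeta d/((m+1)n))$. With general function classes, it can be forced to lose $\Omega(\zeta\,\mathrm{CC}^\sigma/n)$ for every $m$. Both results use two steps and an oblivious reward adversary.
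- **A matching algorithm.** In linear MDPs, $\tilde{\mathcal O}(H^5s)$ bits suffice to replace $\mathrm{CC}^\sigma$ by $\kappa+\mathrm{CC}^\sigma/s$ in both terms of (1). This holds under adaptive corruption of rewards and transitions.
- **The remaining regime.** Markov policies can attain a dimension-free corruption term $\kappa\sqrt{\zeta/n}$, and this is the best dimension-free term for bounded memory.

### 1.1 Related Work

**Corruption-Robust RL.** Uncertainty weighting originates in online learning [4, 5]. It was extended to batch data in [1] and to model-based RL in [3]. Zhang et al. [2] let the adversary replace an $\epsilon$-fraction of the data after collection. They prove an $\Omega(d\epsilon)$ lower bound and, under partial coverage, a dimension-dependent $\sqrt\epsilon$ upper bound.

**Pointwise and Global Pessimism.** Pointwise bonuses [6] can be avoided when the initial state is fixed [7, 8]. The closest work in spirit is Tran et al. [9]. They show that the analysis of pointwise bonuses breaks down in sparse MDPs, and give an actor-critic method with a $\sqrt\epsilon$ corruption term for a fixed initial state. Our lower bounds apply to all learners and identify when the cost of pointwise pessimism is unavoidable. In robust planning, it is known that coupled uncertainty can favor history-dependent policies [10]. Engelen et al. [11] study the computational complexity of policy portfolios.

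**Techniques.** Our counting argument follows the space lower bound for approximate membership [12]. The weights of [1] are a truncated form of $\ell_1$ Lewis weights [13], and our compression lemma is modeled on the entropy estimates of Bourgain, Lindenstrauss and Milman [14]. We prove it by Maurey's empirical method [15] and a limited-independence sketch [16].

## 2 Preliminaries

**Notations.** We write $z=(x,a)$, $A=|\mathcal A|$ and $\epsilon=\zeta/n$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The Huber loss $\ell_\tau(y)$ equals $y^2$ for $|y|\le\tau$ and $2\tau|y|-\tau^2$ otherwise. We write $\psi_\tau(y)$ for $y$ clipped to $[-\tau,\tau]$.

### 2.1 Episodic MDPs and Function Approximation

An MDP has finite state sets $\mathcal X^1,\dots,\mathcal X^H$, a finite action set $\mathcal A$, transitions $P^h$ and mean rewards $r^h$. Rewards and all value functions lie in $[0,1]$. For $g:\mathcal X^{h+1}\to[0,1]$, let $\mathcal T^hg=r^h+P^hg$, where $g=0$ at step $H+1$. We fix a deterministic optimal policy $\pi_*$ and set $\mathrm{SubOpt}(\pi,x)=V_*^1(x)-V_\pi^1(x)$.

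As in [1], the learner knows classes $\mathcal F^h$ that contain every $\mathcal T^hg$. The MDP is *linear* if $\mathcal F^h=\{\phi^\top\theta:\|\theta\|\le B\}$, where $\phi(z)\in\mathbb R^d$ is known, $\|\phi(z)\|\le1$ and $B=2\sqrt d$.

### 2.2 Offline Data Collection Process

A possibly adaptive collector chooses the initial states and actions of $n$ episodes. After seeing the past and $z_i^h$, an adversary chooses the law of the reward $r_i^h\in[0,1]$ and the next state $x_i^{h+1}$. Let $\mathcal T_i^h$ be the resulting Bellman operator. Following [1], we require that almost surely
$$\sum_{i=1}^n\big|(\mathcal T^hg-\mathcal T_i^hg)(z_i^h)\big|\le\zeta^h\qquad\text{for all }h\text{ and }g.$$
The budgets $\zeta^h$ are known, and $\zeta=\sum_h\zeta^h>0$. The empirical distribution of $\{z_i^h\}_{i}$ is denoted by $\mu^h$.

### 2.3 Policies with Memory

**Definition 2.1.** An *$m$-bit policy* has a register in $\{0,1\}^m$, which is zero at the start of an episode. At step $h$, it uses $h$, the current state and the register to draw an action and a new register value.

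The case $m=0$ gives randomized Markov policies. We do not restrict the learner's computation or the description length of the policy.

## 3 Algorithm

The algorithm is for linear MDPs. It fits a reference model and finds the model error that would hurt most from the current initial state. It then stores a short description of that error. Fix an integer $s\ge1$ and put $t=H^2s$.

### 3.1 A Reference Model

We add a virtual action $\mathsf{stop}$ and extend each function $q(x,a)$ by $q(x,\mathsf{stop})=0$. With $a$ ranging over $\mathcal A\cup\{\mathsf{stop}\}$, define
$$[q](x)=\min\{1,\max_aq(x,a)\},\qquad \pi_q(a|x)\propto e^{\eta q(x,a)},\qquad \eta=nH\ln(A+1).$$
Let $\mathcal Q$ consist of the functions $\phi^\top\theta-\|G\phi\|$ with $\|\theta\|,\|G\|\le100BdH^2\sqrt s$. Let $\mathcal G^h$ consist of the following functions on $\mathcal X^h$, for $q\in\mathcal Q$ and $\|\theta'\|\le B$:
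$$[q]\qquad\text{and}\qquad x\mapsto\sum_{a\in\mathcal A}\pi_q(a|x)\,\mathrm{clip}_{[0,1]}\big(\phi(x,a)^\top\theta'\big).$$
Set $\mathcal G^{H+1}=\{0\}$. Let $N$ bound, for every $h$, the size of a $1/n$-net of $\mathcal G^{h+1}\times\{\|\theta\|\le2B\}$ in the sup and Euclidean norms. Put
$$\beta^2=2\ln(HN/\delta)+7,\qquad \tau^h=\min\{2,\beta^2/\zeta^h\}.$$
These classes are Lipschitz in $\mathcal O(d^2)$ bounded parameters, so $\beta^2=\mathcal O(d^2\ln(ndHAs/\delta))$.

We call a linear MDP $M$ *consistent* if, for all $h$, $g\in\mathcal G^{h+1}$ and $\|\theta\|\le2B$,
$$\sum_i\omega_i\big(r_i^h+g(x_i^{h+1})-\mathcal T_M^hg(z_i^h)\big)\le\frac14\sum_i\omega_i^2+2\beta^2,\qquad \omega_i=\psi_{\tau^h}\big(\phi(z_i^h)^\top\theta\big).\tag{2}$$
The possible errors of a consistent model lie in the symmetric, convex and compact set
$$\mathcal U^h=\Big\{u:\ \|u\|\le2B,\ \ \max_{z\in\mathcal X^h\times\mathcal A}|\phi(z)^\top u|\le2,\ \ \sum_i\ell_{\tau^h}\big(\phi(z_i^h)^\top u\big)\le16\beta^2\Big\}.$$

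**Lemma 3.1.** With probability at least $1-\delta$, the true MDP is consistent. On this event, for every consistent $M_0$, every $h$ and every $g\in\mathrm{conv}\,\mathcal G^{h+1}$, we have $(\mathcal T^h-\mathcal T_0^h)g=\phi^\top u$ for some $u\in\mathcal U^h$.

### 3.2 Compression with Uncertainty Weights

For any class $\mathcal F^h$ and $\alpha,\lambda>0$, the weight iteration of [1] increases to a solution of
$$(\sigma_i^h)^2=\max\Big\{1,\frac{b^h(z_i^h)}\alpha\Big\},\qquad b^h(z)=\sup_{f,f'\in\mathcal F^h}\frac{|(f-f')(z)|}{\sqrt{\lambda+\sum_i(f-f')(z_i^h)^2/(\sigma_i^h)^2}}.\tag{3}$$
For the linear class, $b^h(z)=\|(\Lambda^h)^{-1/2}\phi(z)\|$, where
$$\Lambda^h=\frac\lambda{4B^2}I+\sum_i\frac{\phi(z_i^h)\phi(z_i^h)^\top}{(\sigma_i^h)^2}.$$
Our algorithm uses $\lambda=\beta^2$, $\alpha=H\beta\sqrt s/\zeta$ and
$$\Gamma^h=\frac{21\beta\,b^h}{\sqrt t},\qquad \gamma=\frac1{nH^2A^H}.$$
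A distribution $\rho$ on $\mathbb R^d$ *encodes* $u\in\mathcal U^h$ if, for every $z\in\mathcal X^h\times\mathcal A$,
$$\mathbb P_{\tilde u\sim\rho}\big(|\phi(z)^\top(\tilde u-u)|>\Gamma^h(z)\big)\le\gamma.$$

**Lemma 3.2.** There is a codebook $\mathcal C^h\subset\mathbb R^d$ with $\ln|\mathcal C^h|=\mathcal O(Ht\ln^2(ndHAs))$ such that every $u\in\mathcal U^h$ is encoded by a distribution on $\mathcal C^h$. All codewords have norm at most $74BdH\sqrt s$.

### 3.3 Compressed Pessimism

> **Algorithm 1 (Compressed Pessimism).**
>
> 1. *Training.* Choose a consistent linear MDP $M_0$ and build the codebooks. If no such model exists, output any policy.
> 2. *On seeing the initial state $x$.* Find an equilibrium $(u,\rho)$ for $x$, as defined below. Draw independent codewords $\tilde u^{h,j}\sim\rho^j$ for $1\le h\le j\le H$, and store them.
> 3. *At step $h$.* Put $c_h=2(H-h)+1$ and $[\tilde q^{H+1}]=0$. For $j=H,\dots,h$, compute
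> $$\tilde q^j=\mathcal T_0^j[\tilde q^{j+1}]-\phi^\top\tilde u^{h,j}-c_h\Gamma^j.$$
> Draw an action from $\pi_{\tilde q^h}(\cdot|x^h)$. If it is $\mathsf{stop}$, play a fixed action.

Different steps use independent codewords. Given $x$, the algorithm therefore acts as a Markov policy $\pi_\rho$, obtained by averaging line 3 over the codewords. Let $\mathbb E^0_\rho$ denote expectation under $\pi_\rho$ in $M_0$ from $x$, where all terms from the first $\mathsf{stop}$ onward count as zero.

The pair $(u,\rho)$ is an *equilibrium* if, for every $h$:

- $\rho^h$ is a distribution on $\mathcal C^h$ that encodes $u^h$;
- $u^h$ maximizes $\mathbb E_\rho^0[\phi(z^h)^\top u]$ over $u\in\mathcal U^h$.

Appendix A.3 shows that an equilibrium exists.

## 4 Theoretical Analysis

### 4.1 Coverage Conditions

**Definition 4.1.** Let $\Psi(b)=\min\{b^2,\alpha b\}$. With $\mathbb E_{\pi_*}$ taken in the true MDP from $x$, and $0/0=0$, define
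$$\mathrm{CC}^\sigma(x)=n\max_h\mathbb E_{\pi_*}\Psi\big(b^h(z^h)\big),\qquad \kappa(x)=1\vee\max_h\sup_{f,f'\in\mathcal F^h,\ \tau>0}\frac{\mathbb E_{\pi_*}\ell_\tau\big((f-f')(z^h)\big)}{\mathbb E_{\mu^h}\ell_\tau\big((f-f')(z)\big)}.$$

The first quantity is the weighted coverage coefficient of [1], with the supremum taken over all of $\mathcal F^h$. In [1] it is taken over a confidence set, which can only decrease the coefficient, so our lower bounds apply to that version too. The second quantity is at most the largest density ratio between $\pi_*$ and $\mu$.

**Lemma 4.1.** In a linear MDP, $\mathrm{CC}^\sigma(x)\le7d\,\kappa(x)$ for all $\alpha,\lambda>0$.

### 4.2 Main Results

**Theorem 1.** In a linear MDP, Algorithm 1 outputs a policy with $\mathcal O(H^5s\ln^2(ndHAs))$ bits of memory. With probability at least $1-\delta$, simultaneously for all initial states $x$,
$$\mathrm{SubOpt}(\hat\pi,x)=\mathcal O\bigg(H\beta\sqrt{\frac{\kappa(x)+\mathrm{CC}^\sigma(x)/s}n}+\frac\zeta n\Big(\kappa(x)+\frac{\mathrm{CC}^\sigma(x)}s\Big)\bigg).$$
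Here $\beta=\tilde{\mathcal O}(d)$, and $\mathrm{CC}^\sigma$ uses the parameters of Section 3.2.

Neither the bound nor the memory depends on the number of states. Since $\ln N=\tilde{\mathcal O}(d^2)$ in (1), the statistical terms have the same form. For a well-explored dataset, [1] obtains the corruption term $\zeta d/n$, while Theorem 1 gives $\zeta(\kappa+d/s)/n$.

**Proof sketch.** At an equilibrium, the single perturbation $u$ is pessimistic for the policy that responds to it. The optimal policy pays for $u$ through $\kappa$. It pays through $\mathrm{CC}^\sigma$ only for the compression error. Appendix A gives the details.

Without memory, one can still remove the dimension at the price of a square root.

**Proposition 4.2.** Suppose a linear MDP has at most $X$ states at each step $h\ge2$. Some learner outputs a Markov policy such that, with probability at least $1-\delta$, for all $x$,
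$$\mathrm{SubOpt}(\hat\pi,x)\le4\kappa(x)\sqrt{\bar\epsilon},\qquad \bar\epsilon=16\epsilon+\tilde{\mathcal O}\big(H\sqrt{(X+d)/n}\big).$$

**Lower Bounds.** The next two theorems use $H=2$, two actions, deterministic state-action counts and oblivious reward corruption. The learner may know the transitions.

**Theorem 2 (Linear MDPs).** Let $d\ge2$, $m\ge0$, $K\ge1$, $n\ge8d\max\{K,d\}$ and $0<\epsilon\le1$. For every learner that outputs an $m$-bit policy, there are a $d$-dimensional linear instance with corruption at most $\epsilon n$ and an initial state $x$ with $\kappa(x)\le8K$ such that
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi,x)=\Omega\Big(\min\Big\{1,\ K\sqrt\epsilon,\ K\epsilon\Big(1+\frac d{m+1}\Big)\Big\}\Big).$$

**Theorem 3 (General Function Approximation).** For all integers $D\ge8$ and $m\ge0$, there is an $S=\mathcal O(D(m+\ln D))$ with the following property. If $n\ge8S^2$ and $0<\zeta\le n/(4DS)$, there are classes $\mathcal F^1,\mathcal F^2$ such that every learner that outputs an $m$-bit policy has an instance and an initial state $x$ with
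$$\kappa(x)\le8,\qquad \mathrm{CC}^\sigma(x)\le8D\ \text{ for all }\alpha,\lambda,\qquad \mathbb E\,\mathrm{SubOpt}(\hat\pi,x)\ge\frac{\zeta D}{16n}.$$

Thus the corruption term in (1) is optimal in its original generality, even under constant concentrability. The gain in Theorem 1 does not extend to arbitrary classes.

**Proof sketch.** Every second-step state has a safe action and a risky action that looks slightly better. Each initial state reaches a small set of these states unusually often, and the adversary can afford to fake the risky rewards on that set. A good policy must play safe on most of the set and take the risk on most of its complement. Its register must therefore answer approximate membership queries for the set. Appendix B gives the details.

**Corollary 4.3 (Minimax Rate).** Fix $H\ge2$. Consider linear MDPs with $d\ge2$, $A\ge2$ and at most $X\ge d$ states at each step $h\ge2$. Take the worst case over such MDPs, collectors, adversaries with total budget $\zeta$, and initial states with $\kappa(x)\le8K$ almost surely, where $K\ge1$. If $n\ge8d\max\{K,d\}$ and $\sqrt{n(d^2+X)}\le\zeta\le n$, the minimax expected suboptimality of $m$-bit policies is
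$$\tilde\Theta\Big(\min\Big\{1,\ K\sqrt\epsilon,\ K\epsilon\Big(1+\frac d{m+1}\Big)\Big\}\Big),$$
up to factors polylogarithmic in $n$, $d$ and $A$.

**Remark 4.1.** Deleting the first step of the hard family gives a tabular contextual bandit with a shifted context distribution. Its ordinary density ratio is at most $8K$. The counting argument then applies to any list of $2^m$ policies prepared before the shift is known, even if the best member is selected with knowledge of the truth. This limits robustness to simultaneous corruption and distribution shift, a direction raised in [1].

## 5 Conclusion

The pointwise coverage coefficient of [1] is necessary for Markov policies that must serve every initial state. In linear MDPs, memory reduces its cost in proportion to the number of bits, up to logarithms. For general classes, no fixed amount of memory helps in the worst case.

Our upper bounds are information-theoretic and assume known budgets. The trade-off is tight for a fixed horizon, and we have not optimized the factor $H^5$. The sampling term of Proposition 4.2 depends on the number of states.

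## A Proof of Theorem 1

### A.1 Step I: The Error of the Reference Model

*Proof of Lemma 3.1.* Fix $h$ and drop it from the notation. For fixed $(g,\theta)$, the noise $\xi_i=r_i+g(x_i^{h+1})-\mathcal T_ig(z_i)$ is conditionally centered and lies in an interval of length 2. The coefficient $\omega_i$ is determined before $\xi_i$ is drawn. By Hoeffding's lemma, the partial products of $\exp(\omega_i\xi_i/2-\omega_i^2/8)$ form a supermartingale. Hence, with probability at least $1-\delta$,
$$\sum_i\omega_i\xi_i\le\frac14\sum_i\omega_i^2+2\ln(HN/\delta)$$
at every net point and every step.

Passing to an arbitrary $(g,\theta)$ changes each $\omega_i$ by at most $1/n$ and each $\xi_i$ by at most $2/n$. Since $|\omega_i|,|\xi_i|\le2$, this costs at most 7. The corruption adds at most $\tau\zeta^h\le\beta^2$ to the left side of (2). So the true MDP is consistent.

For $g\in\mathcal G^{h+1}$, write $(\mathcal T-\mathcal T_0)g=\phi^\top u$ with $\|u\|\le2B$. This function is bounded by 2 in absolute value. Let $y_i=\phi(z_i)^\top u$. Add (2) for $M_0$ at $\theta=u$ to (2) for the true MDP at $\theta=-u$. This gives
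$$\sum_i\psi_\tau(y_i)y_i\le\frac12\sum_i\psi_\tau(y_i)^2+4\beta^2.$$
Since $\psi_\tau(y)^2\le\psi_\tau(y)y$ and $\ell_\tau(y)\le2\psi_\tau(y)y$, we get $u\in\mathcal U^h$. The claim extends to convex combinations because both operators are affine and $\mathcal U^h$ is convex. ∎

If $\tau^h<|y|\le2$, then $\tau^h=\beta^2/\zeta^h$ and $\ell_{\tau^h}(y)\ge\tau^h|y|$. Therefore
$$|y|\le\sqrt{\ell_{\tau^h}(y)}+\frac{\zeta^h}{\beta^2}\ell_{\tau^h}(y)\qquad\text{for }|y|\le2.$$
Jensen's inequality and the definition of $\kappa=\kappa(x)$ now give, for all $u\in\mathcal U^h$,
$$\mathbb E_{\pi_*}|\phi(z^h)^\top u|\le4\beta\sqrt{\frac\kappa n}+\frac{16\kappa\zeta^h}n,\qquad \mathbb E_{\mu^h}|\phi^\top u|\le\frac{4\beta}{\sqrt n}+\frac{16\zeta^h}n.\tag{4}$$

### A.2 Step II: The Codebook

*Proof of Lemma 3.2.* Drop $h$ except in $\zeta^h$, and put $v_i=\Lambda^{-1/2}\phi(z_i)/\sigma_i^2$. By (3), $\|v_i\|\le\alpha$ and $\sum_iv_iv_i^\top\preceq I$. For $u\in\mathcal U$ and $y_i=\phi(z_i)^\top u$,
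$$\Lambda^{1/2}u=\frac\lambda{4B^2}\Lambda^{-1/2}u+\sum_{|y_i|\le\tau}y_iv_i+\sum_{|y_i|>\tau}y_iv_i.\tag{5}$$
The first two terms have norms at most $\beta$ and $4\beta$. The coefficients of the third term have $\ell_1$ norm at most $16\zeta^h$. So that term lies in the convex hull of the $2n$ points $\pm16\zeta^hv_i$.

*Sparse approximation.* Average $t$ independent samples from this convex combination. The mean squared error is at most $(16\alpha\zeta^h)^2/t\le(16\beta)^2$. Thus some average $\bar v$ of $t$ of these points satisfies
$$\Lambda^{1/2}u=\bar v+21\beta w,\qquad \|w\|\le1.$$
There are at most $(2n)^t$ possible values of $\bar v$.

*Sketching the remainder.* Let $L=\lceil\log_2(1/\gamma)\rceil$ and $J=CLt$, where $C$ is a large absolute integer. Let $\Xi\in\{\pm1\}^{J\times d}$ have $4L$-wise independent uniform entries. A random polynomial over a binary field generates $\Xi$ from $\mathcal O(L\ln(Jd))$ bits.

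For a unit vector $a$, let $Z=a^\top\Xi^\top\Xi w/J-a^\top w$. The power $Z^{2L}$ has degree at most $4L$ in the entries of $\Xi$, so its expectation is the same as under full independence. Under full independence, $Z$ is an average of $J$ independent centered variables with bounded sub-exponential norm. Bernstein's inequality gives
$$(\mathbb EZ^{2L})^{1/(2L)}=\mathcal O\big(\sqrt{L/J}+L/J\big)\le\frac1{4\sqrt t}.$$
By Markov's inequality, $\mathbb P(|Z|>1/(2\sqrt t))\le2^{-2L}\le\gamma$.

Round the coordinates of $\Xi w$ toward zero to multiples of $1/(2\sqrt{dt})$, and set $\tilde w=\Xi^\top\mathrm{round}(\Xi w)/J$. Then $\|\tilde w\|\le d$, and the rounding changes $a^\top\tilde w$ by at most $1/(2\sqrt t)$. Take $a$ parallel to $\Lambda^{-1/2}\phi(z)$. It follows that the law of
$$\tilde u=\Lambda^{-1/2}(\bar v+21\beta\tilde w)$$
encodes $u$.

The codeword $\tilde u$ is determined by $\bar v$, the seed of $\Xi$, and $J$ numbers with $\mathcal O(d\sqrt t)$ possible values each. This gives the size bound. Finally, $\|\Lambda^{-1/2}\|\le2B/\beta$ gives $\|\tilde u\|\le2B(16H\sqrt s+21d)$. ∎

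### A.3 Step III: The Equilibrium Is Pessimistic

Consider the compact convex set $\prod_h\mathcal U^h\times\prod_h\Delta(\mathcal C^h)$. Map $(u,\rho)$ to the set of pairs $(u',\rho')$ in which each $u'^h$ maximizes $\mathbb E^0_\rho[\phi(z^h)^\top u']$ over $\mathcal U^h$ and each $\rho'^h$ encodes $u^h$. The values of this map are convex, and they are nonempty by Lemma 3.2.

The graph is closed for two reasons. First, $\pi_\rho$ is continuous in $\rho$. Second, a strict violation $|\phi(z)^\top(\tilde u-u)|>\Gamma^h(z)$ persists in a neighborhood of $u$. Kakutani's fixed-point theorem therefore gives an equilibrium $(u,\rho)$.

From now on we work on the event of Lemma 3.1. Let $W^h$ be the true value of $\pi_\rho$ when $\mathsf{stop}$ ends the episode. Rewards are nonnegative, so $V_{\hat\pi}^1(x)\ge W^1(x)$. Unrolling the Bellman equation of $W$ along the transitions of $M_0$ gives
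$$W^1(x)=\sum_h\mathbb E_\rho^0\big[r_0^h(z^h)+(\mathcal T^h-\mathcal T_0^h)W^{h+1}(z^h)\big].\tag{6}$$

Every $\tilde q^j$ belongs to $\mathcal Q$. Indeed, its linear part has norm at most $75BdH\sqrt s$, and $c\,\Gamma^j=\|G\phi\|$ with $\|G\|\le84B$ whenever $0\le c\le2H$. Also, $\mathcal T^hW^{h+1}$ is linear and takes values in $[0,1]$. Hence $W^h\in\mathrm{conv}\,\mathcal G^h$.

By Lemma 3.1, each error term in (6) is represented by a point of $\mathcal U^h$. Since $\mathcal U^h$ is symmetric and $u^h$ is a maximizer,
$$V_{\hat\pi}^1(x)\ge\sum_h\mathbb E_\rho^0\big[r_0^h(z^h)-\phi(z^h)^\top u^h\big]=W_0^1(x).\tag{7}$$
Here $W_0^h$ is the value of $\pi_\rho$, with stopping, in $M_0$ with rewards $r_0^h-\phi^\top u^h$.

### A.4 Step IV: Bound the Suboptimality

For $0\le c\le2H$, define the uncompressed recursions
$$F_c^{H+1}=0,\qquad q_c^j=\mathcal T_0^jF_c^{j+1}-\phi^\top u^j-c\,\Gamma^j,\qquad F_c^j=[q_c^j].$$
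They are nonincreasing in $c$, and $F_c^j\in\mathcal G^j$.

**Lemma A.1.** $W_0^1\ge F_{2H}^1-4/n$.

*Proof.* Fix $h$, put $c=c_h$, and consider the recursion in line 3 of Algorithm 1. For a state $y$ at step $j\ge h$, let $\Delta^j(y)\in[0,1]$ be the distance from $[\tilde q^j](y)$ to the interval $[F_{c+1}^j(y),F_{c-1}^j(y)]$. Put
$$E^j(y)=\sum_{a\in\mathcal A}P_0^j\Delta^{j+1}(y,a),\qquad e_j=\max_y\mathbb E\Delta^j(y),\qquad e_{H+1}=0.$$
With probability at least $1-A\gamma$, the codeword $\tilde u^{h,j}$ is accurate to within $\Gamma^j$ at all actions of $y$. On this event,
$$q_{c+1}^j(y,\cdot)-E^j(y)\le\tilde q^j(y,\cdot)\le q_{c-1}^j(y,\cdot)+E^j(y),\tag{8}$$
and hence $\Delta^j(y)\le E^j(y)$. It follows that $e_j\le A\gamma+Ae_{j+1}$. Therefore
$$A\gamma+Ae_{h+1}\le\gamma HA^H=\iota,\qquad\text{where }\iota=\frac1{nH}.$$

Let $Q=\mathcal T_0^hF_{c-1}^{h+1}-\phi^\top u^h$, so that $Q\ge q_{c-1}^h$ and $Q\ge-2$. The softmax rule loses at most $\ln(A+1)/\eta=\iota$ relative to the maximum of $\tilde q^h(y,\cdot)$. On the event (8) with $j=h$, this gives
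$$\sum_a\pi_{\tilde q^h}(a|y)Q(y,a)\ge F_{c+1}^h(y)-\iota-2E^h(y).$$
Off that event, the left side is at least $F_{c+1}^h(y)-3$. Averaging over the codewords gives
$$\sum_a\pi_\rho^h(a|y)Q(y,a)\ge F_{c+1}^h(y)-4\iota.$$
Since $c-1=2(H-h)$ and $c+1=2(H-h+1)$, backward induction yields $W_0^h\ge F_{2(H-h+1)}^h-4(H-h+1)\iota$. ∎

*Proof of Theorem 1.* Write $F=F_{2H}$. Since $V_*^h\le1$, at $z=(y,\pi_*^h(y))$ we have $(V_*^h-F^h)_+(y)\le(V_*^h(y)-q_{2H}^h(z))_+$. The right side is at most
$$P^h(V_*^{h+1}-F^{h+1})_+(z)+\big|(\mathcal T^h-\mathcal T_0^h)F^{h+1}(z)\big|+|\phi(z)^\top u^h|+2H\Gamma^h(z).$$
Unroll this along $\pi_*$, and apply Lemma 3.1, (4), (7) and Lemma A.1. We obtain
$$\mathrm{SubOpt}(\hat\pi,x)\le8H\beta\sqrt{\frac\kappa n}+\frac{32\kappa\zeta}n+\frac{42H\beta}{\sqrt s}\max_h\mathbb E_{\pi_*}b^h(z^h)+\frac4n.$$
As in [1], the inequality $b\le\sqrt{\Psi(b)}+\Psi(b)/\alpha$ gives
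$$\mathbb E_{\pi_*}b^h(z^h)\le\sqrt{\frac{\mathrm{CC}^\sigma}n}+\frac{\mathrm{CC}^\sigma}{\alpha n}.$$
Substituting $\alpha=H\beta\sqrt s/\zeta$ proves the bound. The register holds at most $H^2$ codewords, and line 3 needs no other information about $x$. ∎

**Remark A.1.** For $s=1$, (5) gives $\|(\Lambda^h)^{1/2}u\|\le21H\beta$ on $\mathcal U^h$. So the codebook $\{0\}$ suffices if $\Gamma^h$ is multiplied by $H^2$, and the resulting functions still lie in $\mathcal Q$. The same proof gives a Markov policy whose bound is at most $H^2$ times that of Theorem 1 with $s=1$.

## B Proofs of the Lower Bounds

### B.1 The Hard Family

Fix integers $k\ge1$ and $D\ge8$, and let $S=kD$. Fix $0<p\le\min\{1,K/D\}$ and assume $n\ge8KS/p$. Put
$$\Delta=\min\{1/2,\ 2\epsilon KD/p\}.$$

**States and transitions.** The second-step states are $Y=[k]\times[D]$ and a sink $\bot$. For a word $v$ in a set $\mathcal V\subseteq[D]^k$, let $Y_v=\{(j,v_j):j\in[k]\}$. The first step has zero reward, and its action has no effect. There are two kinds of initial state.

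- For each $y\in Y\cup\{\bot\}$, the state $o_y$ leads to $y$.
- For each $v\in\mathcal V$, the state $x_v$ leads to a uniform point of $Y$ with probability $p/2$, to a uniform point of $Y_v$ with probability $p/2$, and to $\bot$ otherwise.

**Rewards.** Second-step rewards are Bernoulli. The *safe* action has mean $1/2$, as do both actions at $\bot$. In the MDP $M_v$, the *risky* action has mean $1/2-\Delta$ on $Y_v$ and $1/2+\Delta$ on $Y\setminus Y_v$. We let $\pi_*$ play safe at ties.

**Data.** For each $y\in Y$, the collector starts $2\lceil n/(8S)\rceil$ episodes at $o_y$. It plays risky at $y$ in $n_1=\lceil pn/(8KS)\rceil$ of them, which is at most half. The remaining episodes, at least $n/2$ in number, start at $o_\bot$. All other actions are safe.

**Corruption.** The adversary raises the risky mean on $Y_v$ to $1/2+\Delta$. Since $n_1\le pn/(4KS)$, this costs
$$2\Delta kn_1\le\frac{\Delta pn}{2KD}\le\zeta.$$
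The law of the corrupted data does not depend on $v$.

**Lemma B.1.** Suppose every $f\in\mathcal F^1$ has the form $P^1g$ for some real-valued $g$. Then $\kappa(x_v)\le8K$ in $M_v$.

*Proof.* At step 2, $\pi_*$ visits each risky pair with probability at most $p/(2S)$, and such a pair has frequency at least $p/(8KS)$ in the data. It visits each safe pair over $Y$ with probability at most $p/k$, against frequency at least $1/(8S)$. The sink has frequency at least $1/2$. So the density ratio is at most $\max\{4K,8pD,2\}\le8K$.

At step 1, $(f-f')(x_v)$ is the average of $(f-f')(o_y)$ under $P^1(\cdot|x_v)$. By convexity of $\ell_\tau$, the ratio in Definition 4.1 is at most
$$\max_y\frac{P^1(y|x_v)}{\mu^1(o_y)}\le\max\{4pD,2\}\le4K.\qquad∎$$

Say that a set $U\subseteq Y$ *fits* $v$ if $|U|\le S/4$ and $|U\cap Y_v|\ge3k/4$. For $v$ uniform on $[D]^k$, the count $|U\cap Y_v|$ is a sum of $k$ independent indicators with total mean $|U|/D$. Hoeffding's inequality gives
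$$\mathbb P_v(U\text{ fits }v)\le e^{-k/2}\qquad\text{for every }U.\tag{9}$$

**Lemma B.2.** Suppose that any $2^m$ subsets of $Y$ together fit at most half of $\mathcal V$. Then for every learner that outputs an $m$-bit policy, some $v\in\mathcal V$ has $\mathbb E\,\mathrm{SubOpt}(\hat\pi,x_v)\ge p\Delta/32$ in $M_v$.

*Proof.* A deterministic second-step rule is described by the set $U\subseteq Y$ on which it plays safe. Its loss from $x_v$ in $M_v$ is at least
$$\frac{p\Delta}2\Big(\frac{|U\setminus Y_v|}S+\frac{|Y_v\setminus U|}k\Big).$$
Since $|Y_v|\le S/8$, this is at least $p\Delta/16$ unless $U$ fits $v$.

For each register value, the second-step rule of $\hat\pi$ is a mixture of deterministic rules. Draw one rule from each mixture, which gives $2^m$ sets. Whatever the policy writes in the register, its loss is at least the expected minimum loss of these sets. Their joint law does not depend on $v$. For $v$ uniform on $\mathcal V$, none of them fits $v$ with probability at least $1/2$. Averaging over $v$ proves the lemma. ∎

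### B.2 Proof of Theorem 2

Put $k=2(m+1)$ and $D=\lfloor\min\{(d-1)/k,\ \epsilon^{-1/2}\}\rfloor$.

*Case $D\ge8$.* Take $\mathcal V=[D]^k$ and $p=\min\{1,K/D\}$. The sample-size condition holds because $8KS/p=8S\max\{K,D\}$.

Index $S+1\le d$ coordinates by $Y\cup\{\bot\}$. At step 1, let $\phi$ be the next-state distribution. At step 2, let $\phi(y,\text{risky})$ be the basis vector of $y$, and give all safe pairs the basis vector of $\bot$. Then each $M_v$ is linear and Lemma B.1 applies.

By (9), any $2^m$ sets fit at most a fraction $2^me^{-(m+1)}<1/2$ of $\mathcal V$. Lemma B.2 and $\epsilon D^2\le1$ give an expected loss of at least
$$\frac1{32}\min\Big\{\frac12,\ \frac K{2D},\ 2\epsilon KD\Big\}\ge\frac1{64}\min\{1,\epsilon KD\}.$$
Since $D=\Omega(\min\{1+d/(m+1),\epsilon^{-1/2}\})$, this is the claim.

*Case $D<8$.* The claimed rate is now $\mathcal O(\min\{1,K\epsilon\})$, and the two-point argument of [1, 2] suffices. Use one state per step. At step 2, the safe action has mean $1/2$. The risky action has mean $1/2\pm\Delta'$, where $\Delta'=\min\{1/2,K\epsilon\}$, and it is logged $\lceil n/(4K)\rceil\le n/(2K)$ times.

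Both instances have $\kappa\le4K$. Corruption at most $\Delta'n/K\le\zeta$ makes their data identically distributed. So every learner loses at least $\Delta'/2$ in expectation on one of them. ∎

### B.3 Proof of Theorem 3

Choose $k=\mathcal O(m+\ln D)$ such that $N_0=2^{m+1}S$ satisfies $N_0^2e^{-k/2}\le1/4$. Draw $N_0$ independent uniform words from $[D]^k$.

- Two words differ in fewer than $k/4$ positions with probability at most $e^{-k/2}$, by Hoeffding's inequality. So some pair does with probability at most $1/4$.
- By (9), a fixed $U$ fits $S$ or more of the words with probability at most $(N_0e^{-k/2})^S\le4^{-S}$. So some $U$ does with probability at most $2^{-S}$.

Fix an outcome $\mathcal V$ for which neither event occurs. Any $2^m$ sets then fit at most half of $\mathcal V$.

Take $K=1$ and $p=1/S$, so that $\Delta=2\epsilon DS$. Let $\mathcal F^1=\{P^1g:0\le g\le1\}$, and let $\mathcal F^2$ consist of the second-step mean rewards of $M_v$ for $v\in\mathcal V$. These classes satisfy realizability and completeness. Lemmas B.1 and B.2 give $\kappa(x_v)\le8$ and an expected loss of at least $p\Delta/32=\epsilon D/16$.

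It remains to bound $\mathrm{CC}^\sigma(x_v)$. We localize the argument of [1, Lemma 4.1]. Suppose a set $\mathcal Z$ of pairs at one step satisfies
$$\sum_{i:z_i\in\mathcal Z}(f-f')(z_i)^2\ge n_0\max_{z\in\mathcal Z}(f-f')(z)^2\qquad\text{for all }f,f'.$$
Let $\bar b=\max_{\mathcal Z}b$. The squared weights on $\mathcal Z$ are at most $\max\{1,\bar b/\alpha\}$. This is the only property of (3) that we use, and the finite iteration of [1] also has it. It gives $\bar b^2\le\max\{1,\bar b/\alpha\}/n_0$, that is,
$$\Psi(b(z))\le1/n_0\qquad\text{for all }z\in\mathcal Z.\tag{10}$$

*Step 2.* Two distinct functions in $\mathcal F^2$ differ by exactly $2\Delta$ on at least $k/2$ risky pairs, and they agree elsewhere. So (10) applies to the risky pairs over $Y$ with $n_0=kn_1/2$, and $b^2$, the uncertainty at step 2, vanishes on all other pairs. This step contributes at most
$$n\cdot\frac p2\cdot\frac2{kn_1}\le8D.$$

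*Step 1.* Applying (10) to single pairs gives $n\Psi(b^1(o_\bot))\le2$ and $n\Psi(b^1(o_y))\le4S$ for $y\in Y$. Moreover,
$$b^1(x_v)\le b^1(o_\bot)+p\max_{y\in Y}b^1(o_y).$$
We have $\Psi(pb)\le p\Psi(b)$ and $\Psi(b+b')\le4\max\{\Psi(b),\Psi(b')\}$. So this step contributes at most $\max\{8,16pS\}=16\le8D$. ∎

## C Proofs of Auxiliary Results

### C.1 Proof of Lemma 4.1

Fix $h$ and draw $\theta\sim\mathcal N(0,(\Lambda^h)^{-1})$. Then $\phi(z)^\top\theta$ is centered Gaussian with standard deviation $b=b^h(z)$. Its absolute value exceeds $b$ with probability at least $2/7$ when $b>0$. Also $\ell_\alpha(b)\ge\Psi(b)$ and $\ell_\alpha(y)\le\min\{y^2,2\alpha|y|\}$. Therefore
$$\tfrac27\Psi(b)\le\mathbb E_\theta\,\ell_\alpha\big(\phi(z)^\top\theta\big)\le2\Psi(b).$$
By rescaling $\tau$, the inequality defining $\kappa$ holds for all $\theta\in\mathbb R^d$. Hence
$$n\,\mathbb E_{\pi_*}\Psi\big(b^h(z^h)\big)\le7\kappa\sum_i\Psi\big(b^h(z_i^h)\big)=7\kappa\sum_i\frac{\phi(z_i^h)^\top(\Lambda^h)^{-1}\phi(z_i^h)}{(\sigma_i^h)^2}\le7\kappa d.\qquad∎$$

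### C.2 Proof of Proposition 4.2

Apply Lemma 3.1 with $\mathcal G^h=[0,1]^{\mathcal X^h}$ for $2\le h\le H$. Its proof is unchanged, and now $\beta^2=\tilde{\mathcal O}(X+d)$. Fix a consistent $M_0$. Put $\epsilon_h=4\beta/\sqrt n+16\zeta^h/n$ and $\bar\epsilon=\sum_h\epsilon_h$. We may assume $\bar\epsilon\le1$ and $\kappa=\kappa(x)<\infty$.

By (4), and by letting $\tau\to0$ in Definition 4.1, every $u\in\mathcal U^h$ satisfies
$$\mathbb E_{\mu^h}|\phi^\top u|\le\epsilon_h,\qquad \mathbb E_{\pi_*}|\phi(z^h)^\top u|\le\kappa\epsilon_h.$$
For a first-step pair $z$, let $\kappa_1(z)=\sup_\theta|\phi(z)^\top\theta|/\mathbb E_{\mu^1}|\phi^\top\theta|$. Then $\kappa_1(x,\pi_*^1(x))\le\kappa$. Put $\nu=\mathbb E_{z\sim\mu^1}P_0^1(\cdot|z)$. Transition probabilities are nonnegative and linear in $\phi$, so $P_0^1(\cdot|z)\le\kappa_1(z)\nu$ whenever $\kappa_1(z)<\infty$.

*Steps $2,\dots,H$.* Consider the following bilinear game in $M_0$. The maximizer chooses the occupancy measure of a policy with stopping, started from $\nu$. The minimizer chooses $\chi^h\in\mathrm{conv}\{|\phi^\top u|:u\in\mathcal U^h\}$ for each $h\ge2$. The payoff is
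$$\sum_{h\ge2}\mathbb E\big[r_0^h-\chi^h/\sqrt{\bar\epsilon}\big].$$
Both strategy sets are convex and compact, so a saddle point exists.

Let $F^h\in[0,1]$ be the optimal value function, with stopping, for the penalized rewards at the saddle point. Realize the saddle occupancy by a Markov policy $\pi$ that acts greedily at unvisited states. Then $\pi$ attains $F^h$ at every state. The payoff is nonnegative, the total reward is at most 1, and each $\chi^h$ is a best response. Hence
$$\sum_{h\ge2}\max_{u\in\mathcal U^h}\mathbb E^0_{\nu,\pi}|\phi(z^h)^\top u|\le\sqrt{\bar\epsilon}.\tag{11}$$

*Step 1.* Choose the action that maximizes
$$I(z)=\mathcal T_0^1F^2(z)-2\kappa_1(z)\sqrt{\bar\epsilon},$$
and then follow $\pi$, playing a fixed action in place of $\mathsf{stop}$. This policy is Markov.

Apply the identity (6) to this policy, starting from the pair $z$. The first error term is at most $\kappa_1(z)\epsilon_1$ in absolute value. The later ones sum to at most $\kappa_1(z)\sqrt{\bar\epsilon}$, by (11) and the domination by $\nu$. So the true value of the chosen pair $z$ is at least $I(z)$.

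Finally, let $z_*=(x,\pi_*^1(x))$. Unrolling $V_*-F$ along $\pi_*$ gives
$$V_*^1(x)-\mathcal T_0^1F^2(z_*)\le\sum_h\mathbb E_{\pi_*}\big|(\mathcal T^h-\mathcal T_0^h)F^{h+1}\big|+\sum_{h\ge2}\frac{\mathbb E_{\pi_*}\chi^h}{\sqrt{\bar\epsilon}}\le2\kappa\sqrt{\bar\epsilon}.$$
Thus $I(z)\ge I(z_*)\ge V_*^1(x)-4\kappa\sqrt{\bar\epsilon}$. ∎

### C.3 Proof of Corollary 4.3

The lower bound is Theorem 2, with one-state, zero-reward steps appended when $H>2$.

For the upper bound, take $\delta=1/n$. Apply Theorem 1 with the largest $s\le d$ whose memory requirement is at most $m$. If there is no such $s$, then $m=\tilde{\mathcal O}(1)$ and we use Remark A.1. By Lemma 4.1 and $\zeta\ge d\sqrt n$, the resulting bound is $\tilde{\mathcal O}(K\epsilon(1+d/(m+1)))$.

Since $\zeta\ge\sqrt{n(X+d)}$, Proposition 4.2 gives $\tilde{\mathcal O}(K\sqrt\epsilon)$. Every policy has suboptimality at most 1. Taking the best of these three bounds completes the proof. ∎
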